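# How Large Must an Encoder Be? Lower Bounds and Nearly Optimal Autoencoders for Nonlinear Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many weights an encoder needs to recover the common component of a nonlinear factor model with $N$ series, $T$ periods, $K$ factors, loadings of integer smoothness $\beta$, and sub-Gaussian noise. We take $N$ and $T$ polynomially related and study disjoint output autoencoders of polylogarithmic depth, with decoders of the usual nonparametric size. If the encoder may have $S$ weights, at least as many as one decoder, the minimax squared error is $\min(S,T)^{-2\beta/(2\beta+K)}+N^{-1}$ up to logarithmic factors. The oracle nonparametric rate therefore requires about $T$ encoder weights in the worst case. We also find the rate at each level of factor strength, and show that strength gives no relief when $\beta=1$. The lower bound applies to general function classes through their pseudo-dimension, and a version for finite-precision encoders allows arbitrary decoders.

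**Key words:** Latent Factors, Autoencoders, Over-parameterization, Pseudo-dimension, Weak Factors, Minimax Rates

## 1 Introduction

An autoencoder (AE) estimates a factor model in two stages. Its encoder compresses a noisy cross-section into a short code, and its decoder turns the code into fitted values. With linear loadings, a weighted average of the series is enough for the first stage. With nonlinear loadings, the appropriate weights change as the factors move, and the encoder has to store them.

Shen and Xiu (2024), henceforth SX, show that AEs recover the common component in sample at rate $T^{-2\beta/(2\beta+K)}+N^{-1}$, up to logarithms and an encoder approximation error. They control that error in two ways. One is an encoder large enough to interpolate the sample. The other is a sparse encoder, justified by assuming that the factors can be read from $K$ fixed linear combinations of the series. This leaves open whether a better construction could make small encoders work in general. We show that none can, and we find the error attainable at each size.

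We make three contributions. First, we prove a lower bound that does not depend on architecture. A function class of pseudo-dimension $S$ has worst-case error at least of order
$$\mathcal E(S)=\min\Big\{S^{-\frac{2\beta}{2\beta+K}},\ \frac{m_L}{S}\Big\},\qquad m_L=(N/L)^{\frac{K}{2\beta-2}}, \tag{1}$$
whenever this quantity lies between $1/N$ and $1/\log N$. Here $L$ measures factor strength and is at most a small multiple of $N$. We set $m_L=\infty$ if $\beta=1$ or $L=0$. The bound holds with uniform factors and white Gaussian noise, even if the loadings are known.

Second, we show that this bound is attained. For the AEs and sample sizes described in the abstract, the minimax error is $T^{-2\beta/(2\beta+K)}+N^{-1}+\mathcal E(S)$ up to logarithms. This holds in sample and, for i.i.d. data, out of sample.

Third, we locate the obstruction in the encoder. If the encoder is stored in $S$ bits and emits polylogarithmically many bits, the population bound survives, up to logarithms, for every decoder.

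Our work relates to lower bounds in approximation theory. For a smooth function of observed factors, pseudo-dimension $S$ limits the squared error to $S^{-2\beta/K}$ (Maiorov and Ratsaby, 1999; see also Yarotsky, 2017). Network size also adapts to the intrinsic dimension of covariates on a low-dimensional set (Nakada and Imaizumi, 2020). We show that idiosyncratic noise worsens the exponent to $2\beta/(2\beta+K)$, however large $N$ is. O'Neill et al. (2025) prove a nonzero amortization gap for one-layer encoders in sparse coding, whereas our bounds give rates for deep encoders.

The closest work in spirit concerns memorization. Brown et al. (2021) and Feldman et al. (2025) show that accurate classifiers for mixtures of clusters must retain many bits about their training data. The idea that each cluster costs the inverse of its signal-to-noise ratio comes from that literature. A bound on information does not limit the number of real parameters or the pseudo-dimension, so our main proof uses a coupling instead. Bubeck and Sellke (2021) prove a different necessity of over-parameterization, for Lipschitz interpolation of noisy labels. Our upper bound uses local subspaces, as do local PCA (Feng, 2023) and chart AEs (Liu et al., 2024).

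Section 2 describes the model and the networks. Section 3 states the results, Section 4 concludes, and the appendix contains the proofs.

**Notation:** We write $[N]=\{1,\dots,N\}$ and $\ell=\log N$. The Euclidean and Frobenius norms are both denoted $\|\cdot\|$. For $I\subset[N]$, let $\langle a,b\rangle_I=|I|^{-1}\sum_{i\in I}a_ib_i$, with norm $\|\cdot\|_I$, and let $\|\cdot\|_N=\|\cdot\|_{[N]}$. The entrywise product is $\odot$, and TV is total variation distance. Constants $c,C>0$, including those hidden in $\lesssim$, may change from line to line. They depend only on $(\beta,K)$ and, in Theorem 2, on $(K_1,A)$.

## 2 Model Setup

### 2.1 Nonlinear Factor Model

We observe
$$X_t=X_t^\star+U_t,\qquad X_t^\star=\varphi(F_t)\in\mathbb R^N,\qquad F_t\in[0,1]^K,\qquad t\in[T].$$

**Assumption 1 (Noise).** *Conditional on the factors, $\mathbb E\exp\langle W,U\rangle\le\exp(\|W\|^2/2)$ for all $W\in\mathbb R^{N\times T}$.*

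**Assumption 2 (Smoothness).** *For an integer $\beta\ge1$, each $\varphi_i$ and its partial derivatives up to order $\beta-1$ are bounded by one and 1-Lipschitz.*

Up to normalization, the first two assumptions of SX imply these when the noise is centered. Our lower bounds use the *standard design*: $F_t$ is i.i.d. uniform and, independently, $U_t$ is i.i.d. $\mathcal N(0,\mathbb I_N)$.

**Assumption 3 (Factor Strength).** *For all $x,x'\in[0,1]^K$, $\ \sqrt L\,\|x-x'\|\le\|\varphi(x)-\varphi(x')\|+1$.*

Let $\Phi(L)$ be the set of loadings that satisfy Assumptions 2 and 3. For $\varphi(x)=\Lambda x$, Assumption 3 follows from the usual condition $\Lambda^\top\Lambda\succeq L\mathbb I_K$. Strong factors correspond to $L\asymp N$, and $L=0$ imposes nothing.

The pervasiveness condition of SX requires $\|\rho^\star(W^\star\varphi(x))-x\|\lesssim L^{-1/2}$ for a smooth $\rho^\star$ and a sparse $K\times N$ matrix with $\|W^\star\|\lesssim L^{-1/2}$. When $\rho^\star$ is Lipschitz, this implies Assumption 3 with a constant multiple of $L$. Their condition asks in addition that one projection work throughout the factor space.

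### 2.2 Autoencoders and Their Size

A network is a layered ReLU network whose outputs are truncated to $[-1,1]$. Its *size* is its number of nonzero weights and shifts. Following SX, a disjoint output AE is $f=(g_1,\dots,g_N)\circ\rho$, with one encoder $\rho:\mathbb R^N\to[-1,1]^{K_1}$ and a separate decoder $g_i$ for each series.

Fix $K_1\ge1$, and let $C_0$ be the constant in Proposition 1 of the appendix. The class $\mathcal A(S)$ contains the AEs whose encoder has size at most $S$ and whose decoders each have size at most
$$S_0=T^{K/(2\beta+K)}\ell^{C_0}.$$
All these networks have depth at most $\ell^{C_0}$ and parameters bounded by $T^{5\beta+5}$. The decoder size and depth agree with those of SX up to logarithmic factors. We do not restrict the widths of the other hidden layers.

The *pseudo-dimension* of a class $\mathcal G$ is the VC dimension of the sets $\{(z,t):g(z)>t\}$, $g\in\mathcal G$. Scalar networks on $\mathbb R^N$ with size at most $S$, depth at most $d$ and arbitrary real parameters have pseudo-dimension
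$$O(Sd\log(NSd)). \tag{2}$$
Indeed, each sparsity pattern gives $O(Sd\log S)$ (Bartlett et al., 2019). There are $(NSd)^{O(S)}$ patterns, and Sauer's lemma handles their union. For measurability, every class is assumed to have a countable subclass of which its members are pointwise limits. Classes of networks do.

## 3 Main Theoretical Results

Throughout, $c_0=c_0(\beta,K)>0$ is the constant in Lemma 1 of the appendix.

### 3.1 A Lower Bound for General Function Classes

**Theorem 1.** *Let $\mathcal G$ be a class of functions $\mathbb R^N\to\mathbb R$ with pseudo-dimension at most $S$. Suppose that $N\ge C$, $0\le L\le c_0N$, and $N^{-1}\le\mathcal E(S)\le1/\log N$. Then there is $\varphi\in\Phi(L)$ such that, under the standard design,*
$$\frac1N\sum_{i=1}^N\inf_{g\in\mathcal G}\mathbb E\big(g(X_t)-X_{it}^\star\big)^2\ge c\,\mathcal E(S).$$
*If also $S\le cT$, then*
$$\mathbb E\Big[\frac1N\sum_{i=1}^N\inf_{g\in\mathcal G}\frac1T\sum_{t=1}^T\big(g(X_t)-X_{it}^\star\big)^2\Big]\ge c\,\mathcal E(S).$$

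The infima are taken with knowledge of $\varphi$, and in the second display with knowledge of the true common components. No training method can avoid the bound.

The exponent has a simple reading. At accuracy $\epsilon$, the loadings can vary independently on $\epsilon^{-K/\beta}$ cells. Within a cell, each series carries a signal of size $\epsilon$ against unit noise, so the encoder must know the loadings of $\epsilon^{-2}$ series. The product $\epsilon^{-2-K/\beta}$ is also the sample size that nonparametric regression needs. Factor strength caps the number of independent cells at $m_L$.

The proof builds many dependent cross-sections, each of which has almost the correct law. An accurate predictor recovers one binary feature of the factor from each of them. Yet these features are jointly independent of the whole array of cross-sections, so the class must be able to fit random labels.

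### 3.2 Recovery of the Common Components

For an estimator $\widehat f$, which may be randomized, define
$$\mathcal L_{\rm in}=\frac1T\sum_{t=1}^T\mathbb E\|\widehat f(X_t)-X_t^\star\|_N^2,\qquad \mathcal L_{\rm out}=\mathbb E\|\widehat f(X_{T+1})-X_{T+1}^\star\|_N^2.$$
For $\mathcal L_{\rm out}$, we additionally assume that $(F_t,U_t)$, $t\le T+1$, are i.i.d.

**Theorem 2.** *Fix $A\ge1$. Suppose that $N\ge C$, $T^{1/A}\le N\le T^A$, $0\le L\le c_0N$, and $S\ge S_0$. Put*
$$R=T^{-\frac{2\beta}{2\beta+K}}+N^{-1}+\mathcal E(S).$$
*For $\mathcal L=\mathcal L_{\rm in}$ and for $\mathcal L=\mathcal L_{\rm out}$,*
$$\ell^{-C}R\ \le\ \inf_{\widehat f}\,\sup\,\mathcal L\ \le\ \ell^{C}R.$$
*The infimum is over estimators with values in $\mathcal A(S)$, and the supremum is over models satisfying Assumptions 1–3. Least squares over $\mathcal A(S)$ attains the in-sample upper bound.*

The out-of-sample bound is attained by a different estimator, which fits the loadings first and then converts them into an AE. One bottleneck neuron suffices for every $K$, because it can carry the digits of several numbers.

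Suppose $N\ge T^{2\beta/(2\beta+K)}$, so that the term $N^{-1}$ is negligible. Up to logarithms, the oracle rate $T^{-2\beta/(2\beta+K)}$ is then attainable exactly when
$$S\gtrsim\min\big\{T,\ m_LT^{2\beta/(2\beta+K)}\big\}.$$
This threshold equals $T$ if $\beta=1$, or if $L\le NT^{-(2\beta-2)/(2\beta+K)}$. In these cases, the encoder needs about as many weights as there are periods.

For an example, take $\beta=K=1$, $L=c_0N$ and $T\asymp N^{3/2}$. The encoder in Theorem 2 of SX then has $O(N)$ weights, and their in-sample bound is $N^{-1}\log^4T$. By (2), our Theorem 1 applies to their architecture and gives a model with strong factors whose in-sample error is at least $N^{-2/3}\ell^{-C}$. Thus their pervasiveness condition cannot in general be weakened to factor strength. For $\beta\ge2$ and $L\asymp N$, on the other hand, Theorem 2 shows that strength is enough: $S=N+S_0$ attains the full rate in our class.

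### 3.3 Extension to Unrestricted Decoders

A very large decoder escapes Theorem 1 by inflating the pseudo-dimension. It still cannot make up for a small encoder with a short code.

**Theorem 3.** *Let $S,D\ge1$, and let $\mathcal R$ be a set of at most $2^S$ measurable maps $\mathbb R^N\to\{0,1\}^D$. Put $S'=SD\log N$. Suppose that $N\ge C$, $0\le L\le c_0N$, and $N^{-1}\le\mathcal E(S')\le(D^2\log N)^{-1}$. Then there is $\varphi\in\Phi(L)$ such that, under the standard design,*
$$\min_{\rho\in\mathcal R}\ \inf_{g:\{0,1\}^D\to\mathbb R^N}\mathbb E\|g(\rho(X_t))-X_t^\star\|_N^2\ge c\,\mathcal E(S').$$

This covers any encoder stored in $S$ bits, whatever its depth or activation function. For a bottleneck of $K_1$ floating-point numbers, $D$ is $K_1$ times the word length.

## 4 Conclusion

Under smoothness alone, encoder size and sample size limit the worst-case accuracy of the AEs studied here at the same rate. Factor strength reduces the required size only when the loadings are smoother than Lipschitz. Our upper bounds use polylogarithmic depth and digit extraction, lose logarithmic factors, and come with no efficient training algorithm. Whether gradient methods can reach the same trade-off remains open.

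## References

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

V. Feldman, G. Kornowski, and X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.

Y. Feng. Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243, 2023.

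N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

H. Liu, A. Havrilla, R. Lai, and W. Liao. Deep nonparametric estimation of intrinsic data structures by chart autoencoders: Generalization error and robustness. *Applied and Computational Harmonic Analysis*, 68, 2024.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *The Annals of Statistics*, 43, 2015.

V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constructive Approximation*, 15, 1999.

R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, 21, 2020.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

C. O'Neill, A. Gumran, and D. Klindt. Compute optimal inference and provable amortisation gap in sparse autoencoders. *ICML*, 2025.

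J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13, 1992.

Z. Shen and D. Xiu. Deep autoencoders for nonlinear factor models: Theory and applications. Working paper, November 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

## Appendix: Mathematical Proofs

### A.1 A Family of Hard Loadings

Fix a smooth $\psi:\mathbb R^K\to[0,1]$ that equals one on $[-0.4,0.4]^K$ and is supported in $(-0.5,0.5)^K$. Let $\chi(u)=\prod_k\chi_0(u_k)$, where $\chi_0$ is smooth, even, nonincreasing on $[0,\infty)$, equal to one on $[0,0.05]$, and zero on $[0.1,\infty)$. Split $[N]$ into groups $I_0,\dots,I_K$, each of size at least $N/(2K+2)$.

For an integer $M\ge1$, divide $[0,1]^K$ into $m=M^K$ cubes of side $h=1/M$, with centers $x^{(j)}$. On cube $j$, write $x=x^{(j)}+hu$, put $\zeta(x)=x_1-hu_1\chi(u)$, and define
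$$\varphi_i(x)=\begin{cases}\kappa h^\beta\psi(u)\cos(u_1+\omega_{ij}),&i\in I_0,\\ \kappa h^{\beta-1}\zeta(x),&i\in I_1,\\ \kappa h^{\beta-1}x_k,&i\in I_k,\ k\ge2.\end{cases}$$
The phases $\omega_{ij}$ are i.i.d. uniform on $[0,2\pi)$. Derivatives of order $q\in[\beta]$ are $O(\kappa h^{\beta-q})$, so Assumption 2 holds for a small constant $\kappa$.

Let $\Omega$ be the event that $|I_0|^{-1}\sum_{i\in I_0}\sin^2(\theta+\omega_{ij})\ge1/4$ for all $j$ and all real $\theta$. Hoeffding's inequality for the averages of $\cos2\omega_{ij}$ and $\sin2\omega_{ij}$ gives $\mathbb P(\Omega^c)\le4me^{-|I_0|/16}$.

**Lemma 1.** *There is $c_0\in(0,1/(2K+2)]$ such that, on $\Omega$, $\|\varphi(x)-\varphi(x')\|^2\ge c_0Nh^{2\beta-2}\|x-x'\|^2$ for all $x,x'$.*

*Proof.* First let $x$ and $x'$ differ only in their first coordinate. Suppose the segment joining them lies in the region $\|u\|_\infty\le0.4$ of one cube. The mean squared difference over $I_0$ is then at least $\kappa^2h^{2\beta}\sin^2((u_1-u_1')/2)$, which suffices.

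Otherwise, at least half of the segment lies outside the regions $\|u\|_\infty\le0.1$. If it meets exactly one of them, it has length at most $0.2h$ inside and at least $0.3h$ outside. If it meets several, the gaps between them have length $0.8h$. Now $\partial_1\zeta=1-\chi-u_1\partial_1\chi$ is nonnegative everywhere and equals one outside those regions. Hence $|\zeta(x)-\zeta(x')|\ge|x_1-x_1'|/2$, and $I_1$ gives the bound.

For general $x,x'$, let $x''=(x_1',x_2,\dots,x_K)$. The groups $I_2,\dots,I_K$ give $h^{\beta-1}\|x'-x''\|\lesssim\|\varphi(x)-\varphi(x')\|_N$. The first part and the derivative bound give
$$h^{\beta-1}\|x-x''\|\lesssim\|\varphi(x)-\varphi(x'')\|_N\lesssim\|\varphi(x)-\varphi(x')\|_N+h^{\beta-1}\|x'-x''\|.$$
The two inequalities together prove the lemma. ∎

**Choice of scale.** Given $S$ with $N^{-1}\le\mathcal E(S)\le1$, let $M\ge1$ be the largest integer with $M^{2\beta+K}\le S$ and $LM^{2\beta-2}\le c_0N$. Then $\varphi\in\Phi(L)$ on $\Omega$, and
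$$c\,\mathcal E(S)\le m/S\le\min\{\mathcal E(S),h^{2\beta}\}. \tag{3}$$
In particular, $m\lesssim N^{K/(2\beta)}$, so $\mathbb P(\Omega^c)\to0$ as $N\to\infty$. Put $\epsilon^2=c_1m/S$ for a small constant $c_1$. By (3), there is $\delta\in(0,1/40]$ with $\epsilon=\kappa h^\beta\sin\delta$.

**Pairs of factor values.** Draw $u$ uniformly from $[-1/40,1/40]^K$, independently of the phases. For $y=\pm1$, put $x^{(j,y)}=x^{(j)}+h(u+y\delta e_1)$. Both points lie where $\chi=\psi=1$, so
$$\varphi(x^{(j,y)})=a_j+y\,b_j\odot v_j. \tag{4}$$
For $i\in I_0$ and $\theta_{ij}=u_1+\omega_{ij}$, the entries are
$$a_{ij}=\kappa h^\beta\cos\delta\cos\theta_{ij},\qquad b_{ij}=\epsilon|\sin\theta_{ij}|,\qquad v_{ij}=-\operatorname{sgn}\sin\theta_{ij}.$$
For $i\notin I_0$, we have $b_{ij}=0$ and let $v_{ij}$ be an independent dummy sign.

Conditional on $(u,a,b)$, the $v_{ij}$ are i.i.d. uniform signs and determine $\varphi$. If $j$ and $y$ are also uniform, $x^{(j,y)}$ is independent of $\varphi$ and has density at most $20^K$. A lower bound on a nonnegative expected loss at this point therefore carries over to uniform factors, multiplied by $20^{-K}$.

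### A.2 Proof of Theorem 1

Let $Q_b=\frac12\mathcal N(b,1)+\frac12\mathcal N(-b,1)$. The density of $\mathcal N(\pm b,1)$ with respect to $Q_b$ is $z\mapsto1\pm\tanh(bz)$.

**Lemma 2.** *Let $0\le b\le\epsilon\le1$, and let $\nu\le1/(24\epsilon^2)$ be a positive integer. There are a uniform sign $v$ and i.i.d. variables $Y_1,\dots,Y_\nu\sim Q_b$ such that each $(v,Y_s)$ is within TV distance $e^{-1/(24\epsilon^2)}$ of $(v,bv+Z)$, where $Z\sim\mathcal N(0,1)$ is independent of $v$.*

*Proof.* Let $\sigma$ be uniform on $\{\pm1\}^\nu$. The set of vectors $\mathbb E[f(\sigma)\sigma]$, over odd $f:\{\pm1\}^\nu\to[-1,1]$, is compact and convex. Its support function is $t\mapsto\mathbb E|t^\top\sigma|$. This is at least $\|t\|/\sqrt3$, by Hölder's inequality and $\mathbb E(t^\top\sigma)^4\le3\|t\|^4$. So for every $\alpha$ with $\|\alpha\|^2\le1/3$, some such function $f_\alpha$ satisfies $\mathbb E[f_\alpha(\sigma)\sigma]=\alpha$. Choose the one of least $L^2$ norm, and set $f_\alpha=0$ for other $\alpha$.

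Draw $Y_s$ i.i.d. from $Q_b$. Put $\sigma_s=\operatorname{sgn}Y_s$ and $\alpha_s=\tanh(b|Y_s|)$. Then $\sigma$ is uniform and independent of the magnitudes. Draw $v$ with $\mathbb E[v\mid Y]=f_\alpha(\sigma)$. Since $f_\alpha$ is odd, $v$ is uniform and
$$\mathbb E[v\mid Y_s]=\tanh(bY_s)\,\mathbb P(\|\alpha\|^2\le1/3\mid Y_s).$$
In the target pair, the second coordinate also has law $Q_b$, and the conditional mean of $v$ is $\tanh(b\,\cdot)$. The TV distance is therefore at most $\mathbb P(\|\alpha\|^2>1/3)$. Since $\mathbb Ee^{Y_s^2/4}=\sqrt2e^{b^2/2}\le e$, this is at most
$$\mathbb P\Big(\sum_sY_s^2>\frac1{3\epsilon^2}\Big)\le e^{\nu-1/(12\epsilon^2)}\le e^{-1/(24\epsilon^2)}.\qquad∎$$

We may take $\mathcal G$ countable, since the argument below bounds the squared loss truncated at $(\epsilon/10)^2$, which is continuous under pointwise limits. Set $\nu=\lfloor1/(24\epsilon^2)\rfloor$ and $n=m\nu$. By (3), $\epsilon^2\le c_1/\log N$ and $m\le S$. For small $c_1$, we also have $n\ge S/(48c_1)$.

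*Step 1: coupling.* Conditional on $(u,a,b)$, apply Lemma 2 independently to each $b_{ij}$. This produces the signs $v_{ij}$, and hence $\varphi$, with the correct law. It also produces vectors $Y_{js}\in\mathbb R^N$ for $j\in[m]$ and $s\in[\nu]$. Draw further independent uniform signs $y_{js}$ and set
$$F_{js}=x^{(j,y_{js})},\qquad X_{js}=a_j+y_{js}Y_{js}.$$
This array has two properties.

(i) By (4), each triple $(\varphi,F_{js},X_{js})$ is within TV distance $Ne^{-1/(24\epsilon^2)}\le0.05$ of $(\varphi,F_{js},\varphi(F_{js})+Z)$, where $Z\sim\mathcal N(0,\mathbb I_N)$ is independent.

(ii) Conditional on $(u,a,b)$, all entries of $(Y_{js})$ are independent and symmetric. Hence $(y_{js})$ is independent of $(u,a,b,(X_{js}))$.

*Step 2: random labels.* Fix $i\in I_0$, and let $g\in\mathcal G$ depend measurably on $\varphi$. Define the guesses
$$\widehat y_{js}=v_{ij}\operatorname{sgn}(g(X_{js})-a_{ij}),\qquad\operatorname{sgn}0=-1.$$
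Given $(u,a,b,(X_{js}))$, Sauer's lemma leaves at most $2^m(en/S)^S$ possible arrays of guesses. By (ii) and the sub-Gaussian maximal inequality,
$$\mathbb E\,\frac1n\sum_{j,s}y_{js}\widehat y_{js}\le\sqrt{\frac{2m\log2+2S\log(en/S)}{n}}\le0.1$$
for small $c_1$. The expected fraction of wrong guesses is thus at least $0.45$.

By (4), a wrong guess implies $|g(X_{js})-\varphi_i(F_{js})|\ge b_{ij}$. Moreover, $\mathbb P(b_{ij}\le\epsilon/10)<0.1$. Using (i) and the density bound, we obtain under the standard design
$$\mathbb P\big(|g(X_t)-X_{it}^\star|>\epsilon/10\big)\ge0.3\cdot20^{-K},$$
where the probability includes the draw of $\varphi$.

*Step 3: conclusion.* Let $p_i(\varphi)=\inf_g\mathbb P(|g(X_t)-X_{it}^\star|>\epsilon/10\mid\varphi)$. Step 2 gives $\mathbb Ep_i\ge0.3\cdot20^{-K}$ for $i\in I_0$. Since $\mathbb P(\Omega^c)\to0$, some $\varphi\in\Phi(L)$ has $N^{-1}\sum_ip_i(\varphi)\ge c$. As $\epsilon^2\gtrsim\mathcal E(S)$, the first claim follows.

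For this $\varphi$, each event $\{|g(X_t)-X_{it}^\star|>\epsilon/10\}$ is a disjoint union of two events from classes of VC dimension at most $S$. The expected supremum over $g$ of the difference between its sample frequency and its probability is at most $C\sqrt{S/T}$ (Vershynin, 2018, Theorem 8.3.23). The second claim follows when $S\le cT$. ∎

### A.3 Construction of the Autoencoder

**Proposition 1.** *There is $C_0=C_0(\beta,K)$ with the following property. Let $N\ge C$, $L\le N$, $\varphi\in\Phi(L)$, and $\ell/N\le\epsilon^2\le1$. There is a random AE $f$ with one bottleneck neuron, depth at most $\ell^{C_0}$, and parameters bounded by $C$. Its encoder has size at most $\epsilon^{-2}\min\{\epsilon^{-K/\beta},m_L\}\ell^{C_0}$, and each decoder has size at most $\epsilon^{-K/\beta}\ell^{C_0}$. For every $a\in[-1,1]^N$ and every $U$ independent of $f$ with $\mathbb Ee^{w^\top U}\le e^{\|w\|^2/2}$ for all $w$,*
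$$\mathbb E\|f(a+U)-a\|_N^2\lesssim\epsilon^2+\min_x\|a-\varphi(x)\|_N^2.$$

*Proof. Step 1: selecting series.* Draw a uniform subset $I\subset[N]$ of size $n=\min\{N,\lceil C\ell/\epsilon^2\rceil\}$. If $d\in[-2,2]^N$ and $\|d\|_N\ge\epsilon$, Chernoff's bound for sampling without replacement gives $\mathbb P(\|d\|_I<\|d\|_N/2)\le e^{-cn\epsilon^2}$. The probability is zero when $n=N$. A union bound over pairs from an $\epsilon$-net and the Lipschitz property show that, with probability at least $1/2$,
$$\|\varphi(x')-\varphi(x'')\|_N\le2\|\varphi(x')-\varphi(x'')\|_I+C\epsilon\quad\text{for all }x',x''. \tag{5}$$
Draw $I$ conditional on (5). Then $\mathbb E\|d\|_I^2\le2\|d\|_N^2$ for each fixed $d$.

*Step 2: a coarse fit.* Let $h_0$ be the largest power of $1/2$ with $h_0^\beta\le\epsilon$. If $m_L<\infty$, let $h_L$ be the largest power of $1/2$ with $C_1h_L^{\beta-1}\le\sqrt{L/N}$, for a large constant $C_1$. Otherwise let $h_L=0$. Put $h=\max(h_0,h_L)$.

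There are $m=h^{-K}\lesssim\min\{\epsilon^{-K/\beta},m_L\}$ coarse cubes of side $h$. Let $P_j$ be the Taylor polynomial of $\varphi$ of degree $\beta-1$ at the center of cube $j$. Its entrywise error on that cube is $O(h^\beta)$. Its $r=O(1)$ coefficient vectors, restricted to $I$, span a space $V_j\subset\mathbb R^I$ with orthogonal projection $\Pi_j$. Let $\widetilde\varphi$ be the piecewise Taylor approximation on the fine cubes of side $h_0$, with entrywise error $O(\epsilon)$.

Let $\xi$ be the largest $\|\cdot\|_I$-norm of the projection of $(U_i)_{i\in I}$ onto any $V_j+V_{j'}$. The sub-Gaussian maximal inequality gives $\mathbb E\xi^2\lesssim\ell/n\le\epsilon^2$. Let $x$ minimize $\|a-\varphi(x)\|_N$, and put
$$\eta=\epsilon+\xi+\|a-\varphi(x)\|_I.$$
It suffices to output a vector within $O(\eta)$ of $\varphi(x)$ in $\|\cdot\|_N$. Below, $X$ is $a+U$ with each entry rounded to within $1/N$.

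Choose a cube $j$ and a point $\widehat x$ in it that minimize $\|X-P_j(\widehat x)\|_I^2$ to within $\epsilon^2$. Suppose $x$ lies in cube $j'$, and let $d=P_j(\widehat x)-P_{j'}(x)$. Its restriction to $I$ lies in $V_j+V_{j'}$, so
$$\|d\|_I^2\le2\langle X-P_{j'}(x),d\rangle_I+\epsilon^2\le C(h^\beta+\eta)\|d\|_I+\epsilon^2.$$
Together with (5), this gives
$$\|\varphi(\widehat x)-\varphi(x)\|_I+\|\varphi(\widehat x)-\varphi(x)\|_N\le C(h^\beta+\eta), \tag{6}$$
with $C$ independent of $C_1$. If $h=h_0$, the encoder sends $(j,\widehat x)$ and the decoders return $P_j(\widehat x)$, which has the required accuracy.

*Step 3: refinement when $h=h_L>h_0$.* Let $B_j$ be the box formed by cube $j$ and all cubes touching it. On $B_j$, each entry of $\varphi-P_j$ has gradient $O(h^{\beta-1})$. For $x',x''\in B_j$ and $d=\varphi(x')-\varphi(x'')$, Assumption 3 therefore gives
$$\|d-\Pi_jd\|_I\le Ch^{\beta-1}\|x'-x''\|\le(C/C_1)(\|d\|_N+\epsilon).$$
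For large $C_1$, (5) now implies
$$\|d\|_N\lesssim\|\Pi_jd\|_I+\epsilon. \tag{7}$$

The encoder sends $j$ and the coordinates of $\Pi_jX$ in an orthonormal basis of $V_j$. Every decoder finds the same $\check x\in B_j$ minimizing $\|\Pi_j(X-\widetilde\varphi(\check x))\|_I^2$ to within $\epsilon^2$, and returns its entry of $\widetilde\varphi(\check x)$. For any $x^\circ\in B_j$, (7) and the triangle inequality give
$$\|\varphi(\check x)-\varphi(x^\circ)\|_N\lesssim\|\Pi_j(X-\varphi(x^\circ))\|_I+\epsilon\lesssim\eta+\|\varphi(x^\circ)-\varphi(x)\|_I.$$
If $x\in B_j$, take $x^\circ=x$. Otherwise $\|\widehat x-x\|\ge h$, so Assumption 3 and (6) give $C_1h^\beta\le C(h^\beta+\eta)$. Hence $h^\beta\le\eta$ for large $C_1$, and we take $x^\circ=\widehat x$ and use (6). In both cases, $\|\varphi(\check x)-\varphi(x)\|_N\lesssim\eta$.

*Step 4: Boolean circuits.* Except with probability $O(1/N)$, all inputs lie in $[-N,N]$, and $O(\ell)$ binary digits suffice for every number above. On one cube, each objective is, up to an additive term common to all cubes, a polynomial of fixed degree in $K$ variables.

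For a fixed number of variables, polynomials and degree, feasibility of real polynomial inequalities is decidable in time polynomial in the bit length of the coefficients (Renegar, 1992). Bisection on the value and then on the coordinates finds a near-minimizer in time $\ell^{O(1)}$, and hence by a circuit of that size.

The encoder computes $O(1)$ inner products of length $n$ for each coarse cube. It solves the $m$ problems in parallel and selects the best by a binary tournament. This takes $mn\ell^{O(1)}$ gates and depth $\ell^{O(1)}$.

In Step 3, a decoder treats in parallel the at most $3^Kh_0^{-K}$ pairs consisting of a coarse cube and a fine cube in its box. For each pair it stores the $O(1)$ coefficients of $\Pi_j\widetilde\varphi$ in the chosen basis, together with those of its own entry of $\widetilde\varphi$. It discards the pairs that do not match the code and selects the best of the rest. This takes $h_0^{-K}\ell^{O(1)}$ gates and depth $\ell^{O(1)}$. The decoder of Step 2 obeys the same bounds.

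*Step 5: ReLU networks.* On bits, AND is $(z+z'-1)_+$ and NOT is $1-z$. Arranging a circuit in layers multiplies its size by at most its depth. We extract digits in the manner of Bartlett et al. (1998). For $z\in[0,1)$, the quantity
$$2^p\big[(z-\tfrac12+2^{-p})_+-(z-\tfrac12)_+\big]$$
is the first digit of $z$ unless $z\in(\frac12-2^{-p},\frac12)$. The factor $2^p$ is produced by $p$ doublings. Iterating on $2z$ minus this digit gives $k$ correct digits, unless $z$ lies strictly below and within $2^{-p}$ of a multiple of $2^{-k}$.

Rescale the inputs into $[0,1/2]$ and add a shift drawn uniformly from $[0,2^{-k}]$. With $k=O(\ell)$ and $p=k+\lceil2\log_2N\rceil$, all extractions succeed with probability at least $1-1/N$. The $O(\ell)$ code bits are packed into one dyadic number, which the decoders read exactly. Since outputs are truncated, the exceptional events add only $O(1/N)$ to the loss. ∎

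### A.4 Proof of Theorem 2

**Lower bound.** Use the standard design and take $\varphi_i(x)=x_k$ for $i\in I_k$, $k\ge1$. Assumption 3 then holds for $L\le c_0N$, whatever the loadings in $I_0$.

If those loadings vanish, estimating $X_{it}^\star$ for $i\in I_1$ means estimating a uniform variable from at most $N$ observations with unit Gaussian noise. The Bayes risk is at least $c/N$.

Next let $\varphi_i=\kappa h^\beta v_{ij}\psi(u)$ on cube $j$ for $i\in I_0$, with independent uniform signs and $h=1/\lceil T^{1/(2\beta+K)}\rceil$. Reveal all the factors. Given that $F_t$ lies in cube $j$, the data on $v_{ij}$ form a Gaussian shift experiment with expected squared shift at most $\kappa^2h^{2\beta}(1+Th^K)\le2\kappa^2$. By Markov's inequality, the expected posterior variance of $v_{ij}$ is bounded away from zero. Since $\psi=1$ with constant probability, both losses are at least $ch^{2\beta}\gtrsim T^{-2\beta/(2\beta+K)}$.

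It remains to obtain $\mathcal E(S)$, and we may assume $S\le T$. By (2), the outputs of $\mathcal A(S)$ have pseudo-dimension at most $\bar S=S\ell^C$, and $\mathcal E(\bar S)\ge\ell^{-C}\mathcal E(S)$. If $\bar S>cT$ or $\mathcal E(\bar S)<1/N$, the two bounds above suffice. Otherwise Theorem 1 applies, since $S\ge S_0$ ensures $\mathcal E(\bar S)\le1/\log N$.

**A least squares inequality.** Let a deterministic set $\mathcal M\subset\mathbb R^{N\times T}$ have a 1-net of cardinality at most $e^H$, where $H\ge1$. Suppose random matrices $\widehat M,M^\circ\in\mathcal M$ satisfy $\|X-\widehat M\|^2\le\|X-M^\circ\|^2+1$. Then
$$\mathbb E\|\widehat M-X^\star\|^2\lesssim\mathbb E\|M^\circ-X^\star\|^2+H+\sqrt{NT}. \tag{8}$$
To see this, let $\Xi$ be the maximum of $|\langle U,M-X^\star\rangle|/\|M-X^\star\|$ over the net. Assumption 1 gives $\mathbb E\Xi^2\lesssim H$ and $\mathbb E\|U\|\le\sqrt{NT}$. Every $M\in\mathcal M$ satisfies
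$$2|\langle U,M-X^\star\rangle|\le\tfrac12\|M-X^\star\|^2+2\Xi^2+2\Xi+2\|U\|.$$
Expanding the two squared residuals and applying this bound to $\widehat M$ and $M^\circ$ proves (8).

**In-sample upper bound.** Set $\epsilon^2=T^{-2\beta/(2\beta+K)}+\ell/N+\ell^{C_0}\mathcal E(S)$. We may assume $\epsilon\le1$. By (1), the AE of Proposition 1 belongs to $\mathcal A(S)$, and we use its fitted values as $M^\circ$.

SX observe that the complexity of the encoder does not enter the in-sample bound. Accordingly, let $\mathcal M$ contain all matrices $(g_i(z_t))$ with admissible decoders and arbitrary $z_t\in[-1,1]^{K_1}$. A decoder has $\exp(S_0\ell^{O(1)})$ possible sparsity patterns and is $\exp(\ell^{O(1)})$-Lipschitz in its parameters and input. Thus $H\le(NS_0+TK_1)\ell^{O(1)}$. Dividing (8) by $NT$ gives $\mathcal L_{\rm in}\le\ell^CR$.

**Out-of-sample upper bound.** Use $m=h^{-K}$ cubes with $h=1/\lceil T^{1/(2\beta+K)}\rceil$, and let $\widetilde\varphi$ now denote piecewise Taylor approximation on them. Minimize $\sum_t\|X_t-\widetilde\varphi(x_t)\|^2$ to within one over $\varphi\in\Phi(L)$ and $x_1,\dots,x_T$. Call the fitted loadings $\widehat\varphi$, and let $e_t$ be the $\|\cdot\|_N$-distance from the $t$th fitted vector to $X_t^\star$. Here $H\lesssim(Nm+T)\ell$, so (8) gives
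$$\frac1T\sum_t\mathbb Ee_t^2\lesssim\ell\big(T^{-2\beta/(2\beta+K)}+N^{-1}\big). \tag{9}$$
We show that $\mathbb E\min_x\|X_{T+1}^\star-\widehat\varphi(x)\|_N^2$ obeys the same bound, by sample compression (Littlestone and Warmuth, 1986).

Write the Taylor polynomial of $\widehat\varphi$ on cube $j$ as $\Lambda_j\pi(u)$, where $\pi(u)\in\mathbb R^r$ lists the monomials in local coordinates and $\Lambda_j$ has bounded entries. Let $\mathcal T_j$ be the set of periods assigned to cube $j$.

Every matrix has at most $r$ columns whose span leaves a squared Frobenius residual at most $r+1$ times that of its best rank-$r$ approximation (Deshpande et al., 2006). So there is a projection $\Gamma_j$ onto the span of at most $r$ of the vectors $X_t^\star$, $t\in\mathcal T_j$, with
$$\sum_{t\in\mathcal T_j}\|X_t^\star-\Gamma_jX_t^\star\|_N^2\le(r+1)\sum_{t\in\mathcal T_j}e_t^2.$$
Define
$$\Delta(a)=\min_{j,u}\big\{\|a-\Gamma_j\Lambda_j\pi(u)\|_N+\|(\mathbb I-\Gamma_j)\Lambda_j\pi(u)\|_N\big\}.$$
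Then $\min_x\|a-\widehat\varphi(x)\|_N\le\Delta(a)+Ch^\beta$. For $t\in\mathcal T_j$, we have $\Delta(X_t^\star)\le2e_t+2\|X_t^\star-\Gamma_jX_t^\star\|_N$. Hence $\sum_t\Delta(X_t^\star)^2\lesssim\sum_te_t^2$.

The function $\Delta$ is determined by at most $rm\le T/2$ sample vectors and $O(m)$ bounded numbers. These numbers are the coordinates of $\Gamma_j\Lambda_j$ in the Gram–Schmidt basis and the entries of the square root of the Gram matrix of $(\mathbb I-\Gamma_j)\Lambda_j$, both taken in $\langle\cdot,\cdot\rangle_{[N]}$. Rounding them to multiples of $1/T$ changes $\Delta$ by $O(1/T)$ and leaves $e^{O(m\ell)}$ choices of indices and numbers.

For each fixed choice, the resulting function is bounded on $[-1,1]^N$ and independent of the remaining sample vectors. The multiplicative Chernoff bound and a union bound give, with probability at least $1-1/T$,
$$\mathbb E\big[\Delta(X_{T+1}^\star)^2\mid(F_t,U_t)_{t\le T}\big]\lesssim\frac1T\sum_te_t^2+\frac{m\ell}T.$$
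With (9), this proves the claim. Applying Proposition 1 to $\widehat\varphi$, with the same $\epsilon$ as before, gives an estimator in $\mathcal A(S)$ with $\mathcal L_{\rm out}\le\ell^CR$. ∎

### A.5 Proof of Theorem 3

Use the family of Section A.1 with $S'$ in place of $S$, so that $\epsilon^2=c_1m/S'$. By (3) and the hypothesis, $mD\le S$. Put
$$\gamma=3\epsilon\sqrt\ell\le1,\qquad q=\frac1{80\gamma^2D}=\frac{S}{720c_1m}\ge\frac D{720c_1}.$$
Fix $(u,a,b)$, an encoder $\rho$, and a cube $j$. For $w\in\{\pm1\}^N$, let $\mu_w$ be the law of $\rho(a_j+b_j\odot w+Z)$, where $Z\sim\mathcal N(0,\mathbb I_N)$.

*Step 1: reduction to bits.* We generate approximate Gaussian shifts from biased bits, an idea used by Ma and Wu (2015). Draw independent signs with $\mathbb E\sigma_i=\gamma w_i$. Then draw independent $Y_i$ with densities
$$z\mapsto1+\sigma_i\gamma^{-1}\tanh(b_{ij}z)\,\mathbf 1\{|z|\le3\sqrt\ell\}$$
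with respect to $Q_{b_{ij}}$. Averaged over $\sigma_i$, the law of $Y_i$ is within TV distance $N^{-2}$ of $\mathcal N(b_{ij}w_i,1)$.

For a code $k$, let $f_k(\sigma)=\mathbb P(\rho(a_j+Y)=k\mid\sigma)$ and $\mathsf Tf_k(w)=\mathbb E[f_k(\sigma)\mid w]$. The probability vector $(\mathsf Tf_k(w))_k$ is within TV distance $1/N$ of $\mu_w$.

*Step 2: one cube.* Under the uniform measure on $\{\pm1\}^N$, hypercontractivity states that $\|\mathsf Tf\|_{L^q}\le\|f\|_{L^{1+\gamma^2(q-1)}}$ (O'Donnell, 2014, Chapter 10). Let $p_k=\max\{\mathbb Ef_k,2^{-D}/20\}$, with the mean taken under that measure. Then $\sum_kp_k\le1.05$ and $\log(1/p_k)\le4D$. Since $0\le f_k\le1$,
$$\|\mathsf Tf_k\|_{L^q}\le p_k^{1-\gamma^2q}\le e^{1/20}p_k.$$
By Markov's inequality, except with probability $2^{D+1}e^{-q/20}\le e^{-q/40}$ over $v_j$, we have $\mathsf Tf_k(\pm v_j)\le e^{1/10}p_k$ for every $k$. Two probability vectors dominated by a vector of total mass $1.05e^{1/10}<1.17$ are within TV distance $0.17$. Therefore
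$$\mathbb P\big(\mathrm{TV}(\mu_{v_j},\mu_{-v_j})>1/5\big)\le e^{-q/40}.$$

*Step 3: all encoders.* For a fixed $\rho$, these events are independent across cubes. The probability that some $\rho\in\mathcal R$ has TV distance above $1/5$ on at least half of the cubes is at most
$$2^S2^me^{-qm/80}\le4^Se^{-S/(57600c_1)}\le1/2$$
for small $c_1$.

On a cube with TV distance at most $1/5$, (4) and the parallelogram identity show that every decoder has error at least $\frac45\|b_j\|_N^2$, averaged over $y$. On $\Omega$, we have $\|b_j\|_N^2\ge\epsilon^2/(8K+8)$. Since $\mathbb P(\Omega^c)\le1/4$, Fubini's theorem gives phases in $\Omega$ and a set of $u$ of probability at least $1/4$ on which every encoder and decoder has error at least $c\epsilon^2$, averaged over $j$ and $y$. The density bound in Section A.1 and $\epsilon^2\gtrsim\mathcal E(S')$ complete the proof. ∎
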